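# The Optimal Per-Agent Rate of Asynchronous Nonconvex Block Coordinate Descent with Locally Chosen Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partially asynchronous block coordinate descent, each of $N$ agents can choose a stepsize from its own Lipschitz constants and delays. The resulting guarantees, however, concern the network as a whole. This paper determines the best guarantee that can be given to every agent individually. We measure each agent's stationarity relative to its own Lipschitz constants and average it over $T$ timesteps. Under a new locally chosen stepsize rule, this quantity is $O(1/\log T)$, with an absolute constant, for every smooth nonconvex problem with bounded constraint sets and on every network. An agent's bound takes effect after a time polynomial in $\log N$ and in that agent's local data. We then prove that no first-order method has a better rate, even if it is centralized, randomized, and free of delays. Accuracy $\epsilon$ for every agent therefore costs $\exp(\Theta(1/\epsilon))$ timesteps, whereas accuracy $\epsilon$ on average over the network costs $O(1/\epsilon^2)$. The same construction shows that making all agents nearly stationary at one instant takes almost linear time in $N$, even on networks of degree five with equal Lipschitz constants.

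## I. Introduction

Large optimization problems in learning and autonomy are often divided among agents, each of which updates one block of variables using outdated copies of the others. When delays are bounded, gradient methods of this kind converge if their stepsizes are small enough [1]–[4]. The classical stepsize rules depend on a global Lipschitz constant and on the longest delay in the network. Ubl and Hale [5] removed both dependences. In their rule, agent $i$ needs only the Lipschitz constants of its own block of the gradient and the delays on its own links.

Their aim was that an agent should not be held back by the size of the network or by distant stragglers. A local stepsize does not by itself achieve this. The convergence proof spends a single budget, the total decrease of the objective, and nothing stops much of that budget from being spent at one agent. Under the rule of [5], an agent can stay far from stationary for a time that grows with the network (Section IV). We therefore ask how fast *every* agent can become stationary, on its own scale, whatever the rest of the network looks like.

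We show that the optimal rate is $1/\log T$.

- **Theorem 1** attains this rate by switching the stepsize of [5] on and off. It places no restriction on the degrees of the network, the spread of its Lipschitz constants, or the delay bounds on distant links. While running, agents exchange only their blocks. Unlike in [5], they share a clock and a list of random numbers, neither of which depends on the problem.
- **Theorem 2** proves a matching lower bound for all first-order methods. For accuracy $\epsilon$, exponentially many queries are needed already on a path of $O(1/\epsilon)$ agents with $O(1/\epsilon)$ variables each. The bound also holds with equal Lipschitz constants on a larger network of degree five.

Related work on delay-dependent stepsizes [6], [7] and on nonconvex lower bounds [8], [9] measures error over the whole network. Local bounds are known for gradient flows on $\mathbb R^d$ and on lattices. They give convergence on average when $d\le2$, and such convergence can fail when $d\ge3$ [10], [11]. For discrete potential problems, local dynamics converge on graphs of subexponential growth [12], and polylogarithmically many rounds suffice on bounded-degree graphs if local computation is unlimited [13]. We know of no earlier result that determines the optimal per-agent rate of first-order methods over general networks.

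Several ingredients of our proofs have earlier sources. The upper bound combines the descent estimate of [5] with random shifting [14], the processing of players in order of scale [15], and multiplicative weights [16]. The lower bound hides a chain of random directions as in [8]. Its counter with geometric weights is in the spirit of hard instances for local search [17].

Section II states the problem and the stepsize rule. Section III gives the two theorems and compares them with earlier results. Section IV works through an example, and Section V concludes. The longer proofs are in the appendices.

## II. Problem Statement and Preliminaries

We write $[N]=\{1,\dots,N\}$. All norms are Euclidean, and $\Pi_\Omega$ is the projection onto a closed convex set $\Omega$.

### A. Problem Statement and Assumptions

The agents minimize a continuously differentiable function $f$ over $X=X_1\times\dots\times X_N$. Agent $i$ owns the block $x_i\in X_i$, and $\nabla_if$ is the corresponding block of the gradient.

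**Assumption 1.** Each $X_i$ is nonempty, compact, and convex, with diameter at most $1$. △

Any compact convex constraint sets can be brought to this form by rescaling each block.

**Assumption 2.** There are constants $L_{ij}=L_{ji}\ge0$ such that, for all $x,y\in X$ and $i\in[N]$,
$$\|\nabla_if(x)-\nabla_if(y)\|\le\sum_jL_{ij}\|x_j-y_j\|,$$
and $\lambda_i:=\sum_jL_{ij}>0$. △

This is the smoothness condition of [5]. Agents $i\ne j$ are *neighbors*, written $i\sim j$, if $L_{ij}>0$. The *residual* of agent $i$ and its time average are
$$r_i(x)=\big\|x_i-\Pi_{X_i}[x_i-\lambda_i^{-1}\nabla_if(x)]\big\|,\qquad \bar r_i(T)=\frac1T\sum_{t=0}^{T-1}r_i(x(t)).$$
Thus $r_i\in[0,1]$ is the length of the step that agent $i$ would take with current information and stepsize $1/\lambda_i$. A point is stationary exactly when all residuals vanish.

**Problem 1.** Find the best rate at which $\bar r_i(T)$ can be guaranteed to decay for every agent $i$, uniformly over networks and objectives. △

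We use the standard fact that $x^+=\Pi_\Omega[x-\gamma g]$ satisfies
$$\gamma\langle g,x^+-z\rangle\le\langle x^+-x,\,z-x^+\rangle\quad\text{for all }z\in\Omega.\tag{1}$$

**Lemma 1.** For $x,y\in X$, $z\in X_i$, and $0<\gamma\le1/\lambda_i$:

(a) $|r_i(x)-r_i(y)|\le2\|x_i-y_i\|+\sum_j(L_{ij}/\lambda_i)\|x_j-y_j\|$;

(b) $r_i(x)\le(\gamma\lambda_i)^{-1}\|x_i-\Pi_{X_i}[x_i-\gamma\nabla_if(x)]\|$;

(c) $\langle\nabla_if(x),x_i-z\rangle\le(\lambda_i+\|\nabla_if(x)\|)\,r_i(x)$.

*Proof:* Part (a) follows from Assumption 2 and the nonexpansiveness of projections. Part (b) holds because $\gamma^{-1}\|x_i-\Pi_{X_i}[x_i-\gamma g]\|$ is nonincreasing in $\gamma$ [18]. For (c), take $g=\nabla_if(x)$ and $\gamma=1/\lambda_i$ in (1). This gives $\langle g,x_i^+-z\rangle\le\lambda_ir_i(x)$, to which we add $\langle g,x_i-x_i^+\rangle\le\|g\|r_i(x)$. ∎

### B. Algorithm Setup

The true state is $x(t)$, with $x(t)=x(0)\in X$ for $t<0$. Agent $i$ holds a copy $y^i(t)$ of the state and computes at the times in a set $\mathcal T_i$.

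**Assumption 3.** There are integers $D_{ij}\ge0$ such that $y^i_j(t)=x_j(\tau_{ij}(t))$ with $t-D_{ij}\le\tau_{ij}(t)\le t$, and $D_{ii}=0$. △

Copies of non-neighbors are never used, so we set $D_{ij}=0$ for them.

**Assumption 4.** There are integers $G_i\ge0$ such that $\mathcal T_i$ meets $\{t,\dots,t+G_i\}$ for every $t\ge0$. △

*Algorithm 1:* Given stepsizes $\gamma_i(t)\ge0$, every agent executes
$$x_i(t+1)=\begin{cases}\Pi_{X_i}\big[x_i(t)-\gamma_i(t)\nabla_if(y^i(t))\big]&t\in\mathcal T_i,\\ x_i(t)&t\notin\mathcal T_i.\end{cases}$$

The rule of [5] allows any constant stepsize in $(0,2\gamma_i)$, where
$$\gamma_i=\Big(\sum_jL_{ij}(1+D_{ij}+D_{ji})\Big)^{-1}.\tag{2}$$
Our rule uses $\gamma_i$ and one more local quantity,
$$\ell_i=\max\Big\{1+G_i,\ \max_{j\sim i}(1+D_{ij}+D_{ji}),\ \max_{j\sim i}|\log_2(\lambda_i/\lambda_j)|\Big\}.$$

*Rule 1:* Time is divided into *stages* $k=3,4,\dots$. In stage $k$, let $B=8^k$ and $H=4^kB^4$. The stage has $B$ *phases*. Each phase has $(k+1)B$ *slots*, numbered from $0$, of $2H$ timesteps each. Each phase uses fresh, independent, uniform draws
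$$p\in\{0,\dots,kB-1\},\qquad h_0,\dots,h_{B-1}\in\{0,\dots,H-1\},$$
which are common to all agents.

If $\ell_i>B$, agent $i$ uses stepsize zero throughout the stage. Otherwise it *participates*. It sets a counter $q_i=0$ at the start of the stage and does the following in each phase.

1. It computes its rank, band, and slot:
$$u_i=\lfloor q_i-\log_2\lambda_i\rfloor,\qquad\beta_i=\lfloor(u_i+p)/k\rfloor,\qquad\sigma_i=\beta_i\bmod B.$$
2. It uses stepsize $\gamma_i$ in the first $h_{\sigma_i}$ timesteps of slot $\sigma_i$, and stepsize zero at all other times.
3. At its last computation time $t$ in the phase, it adds $r_i(y^i(t))$ to $q_i$. ◇

The sets $\mathcal T_i$ and the times $\tau_{ij}(t)$ are arbitrary, but they do not depend on the draws.

No agent moves in the last $kB$ slots of a phase, so step 3 records the true residual at the end of the phase. The effect of the rule is that an agent with a poor record moves after its neighbors, and its progress is then left undisturbed.

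## III. Convergence Results

We first bound a weighted sum of residuals over one phase. The counters then convert this into a bound for each agent. Finally we show that the resulting rate cannot be improved.

### A. Analysis of Algorithm 1

The first lemma describes a group of agents that runs while all others stand still.

**Lemma 2.** Let Assumptions 1–4 hold. Let $A\subseteq[N]$, and let $B$ be an integer with $1+G_i\le B$ and $1+D_{ij}+D_{ji}\le B$ for all $i\in A$ and $j\in[N]$. Suppose that $x(t)$ is constant for $t_0-B\le t\le t_0$. From time $t_0$ on, let each $i\in A$ use stepsize $\gamma_i$ and let all other agents use stepsize zero. Then
$$\sum_{t\ge t_0}\sum_{i\in A}\lambda_ir_i(x(t))^2\le294B^4\sum_{i\in A}\lambda_i.$$

*Proof:* See Appendix I. ∎

**Lemma 3.** Let Assumptions 1–4 hold. Consider a phase of stage $k$ of Rule 1, and condition on all earlier phases. Let $q_i$ be the counters at its start and $x^{\rm end}$ the state at its end. Then, summing over participants,
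$$\mathbb E\sum_i2^{q_i}r_i(x^{\rm end})\le\frac{50}{k}\sum_i2^{q_i}.$$

*Proof:* All sums in this proof run over participants. Put $\psi_i=2^{u_i}$ and $Z=\sum_i\psi_i\lambda_i$. Then
$$\psi_i\lambda_i\le2^{q_i}<2\psi_i\lambda_i.\tag{3}$$
Since $0\le q_i\le B-1$ and $\ell_i\le B$, participating neighbors satisfy
$$|u_i-u_j|\le2B.\tag{4}$$

Let $\rho_i$ be the residual of agent $i$ at the end of its own slot. During the rest of the phase its block is fixed, and each block with a later slot is displaced by at most $1$. Lemma 1(a) gives
$$\lambda_ir_i(x^{\rm end})\le\lambda_i\rho_i+\sum_jL_{ij}\mathbf 1\{\sigma_j>\sigma_i\}.\tag{5}$$
We bound the two terms separately.

*The agent's own slot.* By (4), the bands of participating neighbors differ by at most $2B/k+1<B$. Neighbors in the same slot are therefore in the same band.

Condition on $p$. Let $A$ be the set of participants in one band and $\sigma$ their slot, and condition also on $h_0,\dots,h_{\sigma-1}$. The state is constant for at least $B$ timesteps before this slot begins. During the slot, no agent outside $A$ with a neighbor in $A$ moves. Hence the blocks and residuals of $A$ follow the run in Lemma 2, stopped after the independent uniform time $h_\sigma$. It follows that
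$$\mathbb E\sum_{i\in A}\lambda_i\rho_i^2\le\frac{294B^4}{H}\sum_{i\in A}\lambda_i=294\cdot4^{-k}\sum_{i\in A}\lambda_i.$$
Within a band, $\psi_i$ varies by a factor less than $2^k$. Summing over bands gives $\mathbb E\sum_i\psi_i\lambda_i\rho_i^2\le294\cdot2^{-k}Z$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_i\psi_i\lambda_i\rho_i\le\sqrt{294}\,2^{-k/2}Z\le19Z/k.\tag{6}$$

*Later slots.* Let $i\sim j$ and $d=u_j-u_i$. If $d\ge0$, then $\sigma_j>\sigma_i$ requires $\beta_j\ne\beta_i$. This has probability at most $d/k$, and $\psi_id\le\psi_i2^d=\psi_j$.

If $d<0$, then $\sigma_j>\sigma_i$ requires $(u_i+p)\bmod kB<|d|$. By (4), this has probability at most $2/k$.

In both cases $\psi_i\,\mathbb P(\sigma_j>\sigma_i)\le(2\psi_i+\psi_j)/k$. The symmetry of $L$ now gives
$$\sum_{i,j}\psi_iL_{ij}\,\mathbb P(\sigma_j>\sigma_i)\le3Z/k.\tag{7}$$

Together, (5)–(7) give $\mathbb E\sum_i\psi_i\lambda_ir_i(x^{\rm end})\le22Z/k$, and (3) completes the proof. ∎

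**Theorem 1.** There is an absolute constant $C$ with the following property. Let Assumptions 1–4 hold, and run Algorithm 1 with Rule 1. Then for every $T\ge\max\{2,(\log_2N)^7\}$,
$$\mathbb E\Big[\max_{i:\ \ell_i^7\le T}\bar r_i(T)\Big]\le\frac{C}{\log T},$$
where an empty maximum is zero.

*Proof:* Fix a stage $k$ with at least one participant, and let $W=\sum_i2^{q_i}$ over the participants. Initially $W\le N$. Since $2^r\le1+r$ on $[0,1]$, Lemma 3 shows that each phase multiplies $\mathbb EW$ by at most $1+50/k$. By Jensen's inequality, at the end of the stage
$$\mathbb E\max_iq_i\le\log_2\mathbb EW\le\log_2N+75B/k.$$

The stage has length $T_k=2(k+1)B^2H=2(k+1)2^{20k}$. In each phase, the state equals $x^{\rm end}$ except during a fraction $1/(k+1)$ of the time. A participant's residuals therefore sum over the stage to at most $T_k(1/(k+1)+q_i/B)$, where $q_i$ is its final counter. Hence
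$$\mathbb E\max_{i:\,\ell_i\le8^k}\ \sum_{t\in\text{stage }k}r_i(x(t))\le T_k\Big(\frac{76}{k}+\frac{\log_2N}{8^k}\Big).\tag{8}$$

Let $k^*$ be the stage containing time $T-1$. If $k^*=3$, then $T$ is bounded by an absolute constant and the claim follows from $r_i\le1$. Otherwise $T_{k^*-1}\le T\le2T_{k^*}$, so $T=\Theta(k^*2^{20k^*})$.

The stages with $8^k<T^{1/7}$ have total length $O(T^{20/21}\log T)$, and in them we use $r_i\le1$. In all other stages, every agent with $\ell_i^7\le T$ participates, so (8) applies. Summing (8) over these stages up to $k^*$ and using $\log_2N\le T^{1/7}$ gives
$$O\big(T/k^*+T^{8/7}8^{-k^*}\big).$$
Now $8^{-k^*}=O((\log T/T)^{3/20})$ and $3/20>1/7$. All three contributions are therefore $O(T/\log T)$. ∎

### B. Optimality Among All First-Order Methods

A *first-order method with $Q$ queries per step* knows $X$ and $(L_{ij})$. At each time $t$ it selects at most $Q$ points of $X$, one of which is $x(t)$. The selection may be any measurable function of a random seed and of the values and gradients of $f$ at all points selected at earlier times.

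Algorithm 1 with Rule 1 is such a method, with $Q=N+1$. The class also includes centralized methods with momentum, line searches, or arbitrarily long steps. Define
$$M=\frac{\sum_i\lambda_i}{\min_i\lambda_i},$$
which equals $N$ when all $\lambda_i$ are equal.

**Theorem 2.** For every $\delta>0$ there are $c,C>0$ with the following property. For every $T\ge2$ there are two networks $(L_{ij})$, both with $M\le CT^{1+\delta}$:

(a) a path of at most $C\log T$ agents, with $\lambda_i/\lambda_j\le C$ for all neighbors;

(b) a network of maximum degree at most five, with all $\lambda_i$ equal.

On either network, for every first-order method with $Q$ queries per step, there is a problem satisfying Assumptions 1 and 2, with each $X_i$ a ball of dimension at most $C\log(QT)$, such that
$$\mathbb P\Big(\max_ir_i(x(t))\ge c\ \text{ for all }t<T\Big)\ge\frac12\tag{9}$$
and
$$\max_i\mathbb E\,\bar r_i(T)\ge\frac{c}{\log T}.\tag{10}$$

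*Proof:* See Appendix II. ∎

Without delays, both networks have $\ell_i=O(1)$ and $\log N=O(\log T)$, so Theorem 1 applies to all of their agents when $T$ is large. The answer to Problem 1 is therefore $\Theta(1/\log T)$.

### C. Comparison to Existing Works

**Remark 1.** Suppose all agents use the constant stepsizes (2), and let $B$ satisfy the conditions of Lemma 2 for $A=[N]$. That lemma gives
$$\frac{\sum_i\lambda_i\bar r_i(T)}{\sum_i\lambda_i}\le\frac{18B^2}{\sqrt T},\qquad\frac1T\sum_{t<T}\max_ir_i(x(t))\le18B^2\sqrt{\frac MT}.\tag{11}$$
The first bound is a network average. The second is what the descent argument of [5] yields for individual agents. It involves the worst delay anywhere, and it is vacuous until $T$ exceeds $M$, which can be exponential in $N$ even on a path with comparable neighbors. Theorem 1 has neither dependence. A slow link affects the guarantees of its two endpoints only.

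**Remark 2.** Averaging over time is essential in Theorem 1. By (9), finding one point at which all agents are nearly stationary takes $\Omega(M^{1/(1+\delta)})$ timesteps, at a constant accuracy that depends only on $\delta$. By (11), the rule of [5] reaches such a point in $O(M)$ timesteps when $B$ is bounded. For this task, its exponent of $M$ is thus optimal among first-order methods.

In particular, the polylogarithmic round complexity in [13] has no counterpart for methods making polynomially many gradient queries per round, even with degree five and blocks of dimension $O(\log N)$.

**Remark 3.** Earlier exponential lower bounds for continuous local search, such as [19], demand exponentially fine accuracy in all variables. Theorem 2 asks each agent only for coarse accuracy on its own scale.

Both theorems also hold with $r_i^2$ in place of $r_i$. For Theorem 1 this follows from $r_i\le1$, and for Theorem 2 from Jensen's inequality applied to (19) below. Root-mean-square accuracy $\epsilon$ for every agent thus costs $\exp(\Theta(\epsilon^{-2}))$, the exponential of the usual nonconvex complexity [8].

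## IV. An Example

We show that constant local stepsizes do not have the property in Theorem 1. Take a path of $N=2T+1$ agents that compute at every timestep without delays. Let each $X_i$ be the disc of radius $1/2$ about the origin, let $P$ be rotation by a right angle, and set
$$f(x)=\sum_{i=1}^{N-1}2^i\langle x_i,Px_{i+1}\rangle.$$
An interior agent has $\lambda_i=3\cdot2^{i-1}$. If it and both of its neighbors hold the same point $z$, then $\lambda_i^{-1}\nabla_if=Pz/3$.

Start all agents at the same point of the boundary circle, and use stepsizes $\theta(t)/\lambda_i$ for any common sequence $\theta(t)\ge0$. By induction, at time $t$ agents $t+1,\dots,N-t$ hold a common point of that circle. The middle agent therefore has
$$r_{T+1}(x(t))=\sin\big(\tfrac12\arctan\tfrac13\big)>\tfrac17\qquad\text{for all }t<T.$$
This covers (2) and every common diminishing schedule. Here $\ell_i\le2$, so Rule 1 gives $\mathbb E\max_i\bar r_i(T)=O(1/\log T)$ on the same problems.

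## V. Conclusions

Locally chosen stepsizes can give every agent a rate of $1/\log T$ on any network, after a time determined by its local data and by $\log N$. No first-order method guarantees a better rate.

Rule 1 is designed to establish this rate. Its constants are large, its agents idle most of the time, and the exponent $7$ has not been optimized. It remains open whether the common clock and the shared random numbers can be removed at this level of generality.

## Appendix I: Proof of Lemma 2

Let $s(t)=x(t+1)-x(t)$ and $g_i(t)=\nabla_if(y^i(t))$. For $i\in A$ we have $\lambda_i\le1/\gamma_i\le B\lambda_i$. Fix $t_1\ge t_0+B$ and put $S_i=\sum_{t=t_0}^{t_1-1}\|s_i(t)\|^2$, which is zero outside $A$.

*Step 1: The steps are square summable.* As in [5], integrating $\nabla f$ along $s(t)$ gives
$$f(x(t+1))-f(x(t))\le\sum_i\langle g_i(t),s_i(t)\rangle+\sum_{i,j}L_{ij}\|s_i(t)\|\Big(\tfrac12\|s_j(t)\|+\sum_{l=1}^{D_{ij}}\|s_j(t-l)\|\Big).$$
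Sum over $t_0\le t<t_1$. For $0\le l\le B$ we have $\sum_t\|s_i(t)\|\|s_j(t-l)\|\le(S_i+S_j)/2$. By symmetry of $L$ and (2),
$$f(x(t_1))-f(x(t_0))\le\sum_{i\in A}\Big(\sum_t\langle g_i(t),s_i(t)\rangle+\frac{S_i}{2\gamma_i}\Big).\tag{12}$$

Let $g_i^*$ be the gradient used in the first update of agent $i$ at or after $t_0$. Apply (1) to that update with $z=x_i(t_1)$, and to each later update with $z=x_i(t)$. Since $X_i$ has diameter at most $1$,
$$\sum_t\langle g_i(t),s_i(t)\rangle\le\langle g_i^*,x_i(t_1)-x_i(t_0)\rangle+\frac1{\gamma_i}-\frac{S_i-1}{\gamma_i}.$$
Any two values of $\nabla_if$ on $X$ differ by at most $\lambda_i$, so
$$f(x(t_1))-f(x(t_0))\ge\sum_{i\in A}\big(\langle g_i^*,x_i(t_1)-x_i(t_0)\rangle-\lambda_i\big).$$
Substituting both bounds into (12) gives $\sum_AS_i/\gamma_i\le6\sum_A1/\gamma_i$. Letting $t_1\to\infty$,
$$\Sigma^2:=\sum_{i\in A}\sum_{t\ge t_0}\lambda_i\|s_i(t)\|^2\le6B\sum_{i\in A}\lambda_i.\tag{13}$$

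*Step 2: The steps control the residuals.* For $t\ge t_0$ put $d_j(t)=\sum_{l=t-B}^{t+B-1}\|s_j(l)\|$. Given $i\in A$, choose $t'\in\mathcal T_i$ with $t\le t'<t+B$. Then $\|y^i_j(t')-x_j(t)\|\le d_j(t)$ for all $j$. Lemma 1(b) gives $r_i(y^i(t'))\le B\|s_i(t')\|$, and Lemma 1(a) gives
$$r_i(x(t))\le B\|s_i(t')\|+2d_i(t)+\sum_j\frac{L_{ij}}{\lambda_i}d_j(t).$$

Measure the three terms in the norm $(\sum_{i\in A}\sum_{t\ge t_0}\lambda_ia_i(t)^2)^{1/2}$.

- Each $t'$ serves at most $B$ values of $t$, so the first term has norm at most $B^{3/2}\Sigma$.
- By the triangle inequality $d$ has norm at most $2B\Sigma$, so the second term has norm at most $4B\Sigma$.
- By Jensen's inequality and symmetry of $L$, the third term has norm at most that of $d$.

The total is at most $7B^{3/2}\Sigma$. Squaring and using (13) proves the lemma. ∎

## Appendix II: Proof of Theorem 2

The construction is a counter with layers $0,\dots,K$. Layer $k$ passes through $m$ stations. It can leave a station only after layer $k-1$ has passed through all of its own, and each of its moves resets layer $k-1$. Until the count is complete, some layer is far from stationary on its own scale.

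Fix an integer $m\ge2$ such that $b:=2000m\le m^{1+\delta}$, and put
$$K=\lceil\log_mT\rceil,\qquad R=4\sqrt m,\qquad\eta=b^{-2},\qquad\mu=\frac{\eta}{136m}.$$
Below, $c$ and $C$ are positive constants that depend only on $m$. Let $\mathcal B$ be the closed ball of radius $R$ about the origin in $\mathbb R^n$.

### A. The Counter

Layer $k$ owns the words of length $K-k$ over $\{0,\dots,m-1\}$. We write $va$ for the word $v$ followed by the letter $a$. A word $v$ shorter than $K$ carries the *indices* $(v,0),\dots,(v,m)$. A word of length $K$ carries a single index, written as either $(v,0)$ or $(v,m)$.

For a word of length $K$, let $\mathrm{list}(v)$ be its one index. For shorter words, let
$$\mathrm{list}(v)=(v,0),\ \mathrm{list}(v0),\ (v,1),\ \mathrm{list}(v1),\ \dots,\ \mathrm{list}(v(m-1)),\ (v,m).$$
Number the entries of $\mathrm{list}(\emptyset)$ by $1,\dots,J$. Then $T\le J\le CT$, and the last index is $(\emptyset,m)$.

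Assign a unit vector $e_\alpha\in\mathbb R^n$ to each index, and write $z[\alpha]=\langle e_\alpha,z\rangle$. Call the family *incoherent* if $|\langle e_\alpha,e_{\alpha'}\rangle|\le\mu$ for all $\alpha\ne\alpha'$. By Gershgorin's theorem, any set of at most $1/\mu$ vectors from an incoherent family has a Gram matrix of norm at most $2$. Consequently, for $z\in\mathcal B$ and any word $v$,
$$\#\{\alpha:|z[\alpha]|\ge\tfrac14\}\le512m,\qquad\sum_{\alpha\text{ carried by }v}|z[\alpha]|\le8m.\tag{14}$$

Let $\chi$ be a smooth nondecreasing function that is $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$, with $\chi'\le3$. Let $\mathrm{clip}$ denote projection onto $[0,1]$, and define $\Psi$ by $\Psi(0)=0$ and $\Psi'(s)=\mathrm{clip}(2s-\eta/2)$. Then $\Psi$ vanishes on $(-\infty,\eta/4]$, and $|\Psi(s)|\le|s|$. Set $E_\emptyset=1$ and
$$E_{va}(y)=\big(1-\chi(y[v,a+1])\big)\prod_{l=0}^a\chi(y[v,l]).$$
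Define
$$\begin{aligned}\phi_k(z,y)={}&\tfrac12\|z\|^2-\sum_{|v|=K-k}E_v(y)\Big(z[v,0]+\sum_{a=1}^m\Psi(z[v,a])\Big)\\&-\frac1b\sum_{|w|=K-k-1}\ \sum_{a=0}^{m-1}\chi(z[wa,m])\,y[w,a+1].\end{aligned}\tag{15}$$
For $k=0$ the $\Psi$ terms are omitted. For $k=K$ the last sum is omitted and there is no argument $y$. Finally, let
$$\Phi(z_0,\dots,z_K)=\sum_{k=0}^Kb^k\phi_k(z_k,z_{k+1}),\qquad g_k=b^{-k}\nabla_k\Phi.$$

Suppose the family is incoherent. By (14), all but at most $C$ of the terms in (15) vanish identically near any given point of $\mathcal B^2$. Each term has a gradient that is bounded by $C$ and $C$-Lipschitz on $\mathcal B^2$. Since $\mathcal B^2$ is convex,
$$\nabla\phi_k\text{ is bounded by }C\text{ and is }C\text{-Lipschitz on }\mathcal B^2.\tag{16}$$

**Lemma 4.** Let the family be incoherent, and let $z\in\mathcal B^{K+1}$ satisfy $|z_K[J]|<\frac14$. Then there is a layer $k$ with $z_k-g_k\in\mathcal B$ and $\|g_k\|\ge\eta/4$.

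*Proof:* Suppose there is no such layer. Say that a word $v$ of layer $k$ is *selected* if $E_v(z_{k+1})=1$ and $E_{v'}(z_{k+1})=0$ for all other words $v'$ of that layer. The empty word is selected.

Let $v$ be a selected word of layer $k$. Differentiating (15) gives $z_k-g_k=\sum_\alpha c_\alpha e_\alpha$, summed over the indices of layer $k$. The coefficients receive four contributions.

1. The middle term of $\phi_k$ contributes $1$ at $(v,0)$. If $k\ge1$, it also contributes $\Psi'(z_k[v,a])$ at $(v,a)$ for $a\ge1$.
2. The last term of $\phi_{k-1}$ contributes $\eta\,\chi(z_{k-1}[wa,m])$ at each index $(w,a+1)$.
3. The middle term of $\phi_{k-1}$ contributes at most $48m/b$ in absolute value at each index. Indeed, $\sum_a|\partial E_{wa}/\partial y[w,l]|\le6$, because the term $a=l-1$ is at most $3$ and the terms $a\ge l$ telescope to at most $3$. The factor multiplying $E_{wa}$ is at most $8m$ in absolute value by (14).
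4. The last term of $\phi_k$ contributes at most $3R/b$ in absolute value at each index.

Contributions 3 and 4 vanish at $\alpha$ unless $z_k[\alpha]\in(\frac14,\frac34)$. By (14), contributions 2–4 together are nonzero at no more than $1024m$ indices. At each index their sum is at most $61m/b\le1/32$ in absolute value.

Hence $\|c\|_2\le\sqrt{2m}+\sqrt m$ and $\|c\|_1\le34m$. The Gram bound gives $\|z_k-g_k\|\le\sqrt2\,\|c\|_2<R$, so our supposition forces $\|g_k\|<\eta/4$. For every index $\alpha$ of layer $k$, it follows that
$$|z_k[\alpha]-c_\alpha|\le\|g_k\|+\mu\|c\|_1<\eta/2.\tag{17}$$

We have $|s-\mathrm{clip}(2s)|=\mathrm{dist}(s,\{0,1\})$ and $|\Psi'(s)-\mathrm{clip}(2s)|\le\eta/2$. By (17), each $z_k[\alpha]$ is therefore within $\eta+1/32<\frac14$ of either $0$ or $1$. Call $\alpha$ *off* or *on* accordingly. The index $(v,0)$ is on, all indices of other words in layer $k$ are off, and contributions 3 and 4 vanish.

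Now suppose in addition that $(v,m)$ is off. Then $k\ge1$, since in layer $0$ this index is $(v,0)$. Let $(v,a+1)$ be the first index of $v$ that is off. Then $va$ is selected in layer $k-1$, so $(va,m)$ is either on or off.

If it were on, then with $s=z_k[v,a+1]<\frac14$ we would have
$$c_{(v,a+1)}-s=\Psi'(s)+\eta-s\ge\mathrm{clip}(2s)-s+\eta/2\ge\eta/2,$$
contradicting (17). So $(va,m)$ is off.

Thus a selected word whose last index is off cannot lie in layer $0$, and it yields another such word one layer down. By hypothesis the empty word is such a word, which is a contradiction. ∎

### B. The Two Networks

In both networks, $X_i$ is the ball of radius $1/2$ about the origin in $\mathbb R^n$, and $f(x)=F(z)$ with $z=2Rx$. The agents form layers $V_0,\dots,V_K$. We show that if the family is incoherent and
$$|z_i[J]|<\tfrac14\quad\text{for every agent }i,\tag{18}$$
then
$$\max_k\frac1{|V_k|}\sum_{i\in V_k}r_i(x)\ge c.\tag{19}$$
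Define $\Gamma_i=\max_{y\in\mathcal B}\langle\nabla_iF(z),z_i-y\rangle$. This quantity is unchanged by the rescaling, so Lemma 1(c) gives
$$\Gamma_i\le(\lambda_i+\|\nabla_if(x)\|)\,r_i(x).\tag{20}$$

*Network (a).* Each layer is one agent, and $F=\Phi$. By (16), Assumption 2 holds with $L_{kk}=L_{k,k+1}=Cb^k$, and $\|\nabla_kf\|\le Cb^k$. Thus $M\le Cb^K\le CT^{1+\delta}$. For the layer given by Lemma 4, the choice $y=z_k-g_k$ shows that $\Gamma_k\ge b^k\eta^2/16$. Now (20) gives (19).

*Network (b).* We use the existence of cubic expanders [20]: there is an absolute $\nu>0$ such that, on every even number of vertices at least four, some $3$-regular graph has Laplacian spectral gap at least $\nu$.

Let $|V_k|=b^k$, and place such a graph on each $V_k$ with $k\ge1$. Let $\mathcal E$ be the set of all their edges. Choose injections $\pi:V_k\to V_{k+1}$ for $k<K$, and set
$$F(z)=F_0(z)+\frac\kappa2\sum_{\{i,j\}\in\mathcal E}\|z_i-z_j\|^2,\qquad F_0(z)=\sum_k\sum_{i\in V_k}\phi_k(z_i,z_{\pi(i)}).$$
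The constant $\kappa$ depends only on $m$ and is chosen below. Every agent has at most five neighbors. By (16), we have $\|\nabla_if\|\le C$ and can take $\lambda_i\le C$. Enlarging the constants $L_{ii}$ makes all $\lambda_i$ equal, and then $M=N\le CT^{1+\delta}$.

Let $\bar z_k$ be the mean of the blocks in $V_k$, and let $d_k^2$ be the mean of $\|z_i-\bar z_k\|^2$ over $V_k$. The gradients of the penalty sum to zero in each layer. For every $y\in\mathcal B$, the spectral gap therefore gives
$$\frac1{|V_k|}\sum_{i\in V_k}\Gamma_i\ge\kappa\nu d_k^2+\frac1{|V_k|}\sum_{i\in V_k}\langle\nabla_iF_0(z),z_i-y\rangle.\tag{21}$$
By (16), the last term is at least $-C$. Replacing every block by its layer mean changes that term by at most $C\max_ld_l$ and turns it into $\langle g_k(\bar z),\bar z_k-y\rangle$. These constants do not depend on $\kappa$.

Suppose the left side of (21) is below $\eta^2/32$ for every $k$. Then $d_l^2\le(1+C)/(\kappa\nu)$ for all $l$. Choose $\kappa$ large enough that this implies $C\max_ld_l\le\eta^2/32$.

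By (18), Lemma 4 applies to $\bar z$. For the layer it provides, take $y=\bar z_k-g_k(\bar z)$. The right side of (21) is then at least $\eta^2/16-\eta^2/32$, a contradiction. So some layer has mean $\Gamma_i$ at least $\eta^2/32$, and (20) gives (19).

In both networks, the constants $L_{ij}$ do not depend on the choice of incoherent family.

### C. The Last Index Stays Hidden

Let $f^{(t)}$ be $f$ with $e_\alpha$ replaced by $0$ for all $\alpha>t$. Call a point *$t$-blind* if $|z_i[\alpha]|<\eta/4$ for all agents $i$ and all $\alpha>t$.

We claim that $f=f^{(t+1)}$ near every $t$-blind point. In (15), an index $\alpha>t+1$ occurs in only two ways.

- It occurs inside $\chi$ or $\Psi$, both of which vanish on $(-\eta/4,\eta/4)$.
- It occurs as a linear factor, multiplied by $\chi$ evaluated at the index $\alpha-1>t$. This is because the predecessor of $(va,0)$ is $(v,a)$, and the predecessor of $(v,a+1)$ is $(va,m)$.

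Neither kind of occurrence is affected by setting $e_\alpha=0$, which proves the claim.

Draw $e_1,\dots,e_J$ independently and uniformly from the unit sphere. Run the method, answering its queries at time $t$ with $f^{(t+1)}$. The queries at time $t$ then depend only on the seed and on $e_1,\dots,e_t$, so they are independent of every $e_\alpha$ with $\alpha>t$.

For a uniform unit vector $e$ and a fixed unit vector $w$, we have $\mathbb P(|\langle e,w\rangle|\ge s)\le2e^{-ns^2/2}$ [21]. Apply this to the at most $TQNJ$ pairs consisting of a block queried at some time $t<T$ and an index $\alpha>t$. Apply it also to the at most $J^2$ pairs of distinct indices. For $n=\lceil C\log(QT)\rceil$, a union bound shows that with probability at least $1/2$ the family is incoherent and every query at each time $t<T$ is $t$-blind. On this event, the claim shows by induction that the run coincides with the run on $f$.

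Hence there is a fixed incoherent family for which, with probability at least $1/2$ over the seed, $x(t)$ is $t$-blind for every $t<T$. Since $J\ge T$, conditions (18) and (19) then hold at all of these times. This proves (9). Averaging (19) over time and taking expectations gives
$$\sum_{k=0}^K\frac1{|V_k|}\sum_{i\in V_k}\mathbb E\,\bar r_i(T)\ge\frac c2.$$
Some agent therefore has $\mathbb E\,\bar r_i(T)\ge c/(2K+2)$, which proves (10). ∎

## References

[1] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[2] P. Tseng, "On the rate of convergence of a partially asynchronous gradient projection algorithm," *SIAM J. Optim.*, vol. 1, 1991.

[3] Y. Zhou, Y. Liang, Y. Yu, W. Dai, and E. P. Xing, "Distributed proximal gradient algorithm for partially asynchronous computer clusters," *J. Mach. Learn. Res.*, vol. 19, 2018.

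[4] L. Cannelli, F. Facchinei, G. Scutari, and V. Kungurtsev, "Asynchronous optimization over graphs: Linear convergence under error bound conditions," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[5] M. Ubl and M. T. Hale, "Faster asynchronous nonconvex block coordinate descent with locally chosen stepsizes," arXiv:2203.11307, 2022.

[6] X. Wu, S. Magnússon, H. R. Feyzmahdavian, and M. Johansson, "Delay-adaptive step-sizes for asynchronous learning," arXiv:2202.08550, 2022.

[7] M. Even, H. Hendrikx, and L. Massoulié, "Asynchronous speedup in decentralized optimization," arXiv:2106.03585, 2021.

[8] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[9] H. Sun and M. Hong, "Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms," arXiv:1804.02729, 2018.

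[10] T. Gallay and S. Slijepčević, "Distribution of energy and convergence to equilibria in extended dissipative systems," arXiv:1212.1573, 2012.

[11] S. Slijepčević, "The energy flow of dissipative systems on infinite lattices," arXiv:1301.3304, 2013.

[12] C. T. Conley and O. Tamuz, "Unfriendly colorings of graphs with finite average degree," arXiv:1903.05268, 2019.

[13] A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid, and J. Suomela, "Distributed algorithms for potential problems," arXiv:2507.12038, 2025.

[14] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, 1985.

[15] I. Caragiannis, A. Fanelli, N. Gravin, and A. Skopalik, "Efficient computation of approximate pure Nash equilibria in congestion games," in *Proc. FOCS*, 2011.

[16] S. Arora, E. Hazan, and S. Kale, "The multiplicative weights update method: A meta-algorithm and applications," *Theory Comput.*, vol. 8, 2012.

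[17] A. Skopalik and B. Vöcking, "Inapproximability of pure Nash equilibria," in *Proc. STOC*, 2008.

[18] E. M. Gafni and D. P. Bertsekas, "Two-metric projection methods for constrained optimization," *SIAM J. Control Optim.*, vol. 22, 1984.

[19] P. Hubáček and E. Yogev, "Hardness of continuous local search: Query complexity and cryptographic lower bounds," in *Proc. SODA*, 2017.

[20] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.

[21] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge University Press, 1997.
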